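\documentclass[12pt]{amsart}
\usepackage[margin=20mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand\norm[1]{\left\lVert#1\right\rVert}
\newcommand\abs[1]{\left\lvert#1\right\rvert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bl}{\mathbf{l}}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\begin{document}

\title[Kolmogorov--Arnold outer functions]{Kolmogorov--Arnold outer functions:\\ measurable, but neither Borel nor stable}
\author{Claude}
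\date{Autonomous unpublished manuscript}

\begin{abstract}
The Kolmogorov--Arnold representation theorem (KART) extends to discontinuous functions, but no construction of the outer function is known in that case. We show that there is none: an explicit bounded semicontinuous function has no representation with continuous inner and Borel outer functions, and the extension is not provable from dependent choice. Lebesgue measurable outer functions, in contrast, suffice for all targets. We deduce that in the classical KART the outer function cannot depend uniformly continuously on the target, whatever the inner functions and their number.
\end{abstract}

\maketitle

\noindent\emph{Keywords:} Kolmogorov--Arnold representation theorem, Hilbert's 13th problem, Borel functions, Baire property, axiom of choice, stability.

\vspace{3mm}
\noindent\emph{MSC 2020:} Primary: 26B40, 26A21; Secondary: 03E25, 46B80, 47B38, 68T07.

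\section{Introduction}

A formula for a multivariate function is of little use unless its ingredients can be found. The most famous such formula grew out of Hilbert's 13th problem, which asked whether functions of three variables can be assembled from functions of two (see the survey \cite{Morris}). In 1956--57, Kolmogorov and Arnold \cite{Arnold,Kolmogorov} proved that for continuous functions on a cube, addition and continuous univariate functions are enough. In their representation theorem (KART; see Theorem~\ref{t:kart}), the ``inner'' functions are fixed once and for all, and the ``target'' function is encoded by an ``outer'' one.

Hecht-Nielsen \cite{HN} read this formula as a neural network (NN). Its usefulness was disputed \cite{GP,Kurkova}, and it has returned to prominence with Kolmogorov--Arnold Networks (KANs) \cite{KAN}. For continuous targets the ingredients can indeed be found: there are constructive and computable versions of KART \cite{BG,Brattka}.

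The same inner functions also serve discontinuous targets. This was proved by Sternfeld \cite{Sternfeld} for bounded functions and by Ismailov \cite{Ism08,Ism23} for arbitrary ones; the version with a single outer function is due to Ismayilova and Ismailov \cite{II}. Recently, Dzhenzher \cite{Dz} streamlined the argument and combined it with the stability of KART under reparameterisations of the hidden layer \cite{DF}. The argument is a transfer by duality. Since the superposition operator is onto, its adjoint is bounded from below; one restricts the adjoint to Dirac measures and dualises again.

This transfer does not exhibit the outer function. The problem of constructing it is raised in the conclusion of \cite{Ism23}, and \cite[Section~3]{II} records it as unsolved for both bounded and unbounded targets. The closest positive result we know is \cite[Theorem~2.3]{DzRandom}, where Borel targets get Borel outer functions, but the representation holds only almost everywhere.

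We solve the problem in the negative. We take the least one could ask of a construction, namely that it turn a Borel target into a Borel outer function, and show that this is impossible for any number of terms, even if the continuous inner functions are adapted to the target. We then use the transfer of \cite{Dz} in two directions. Run forwards, it gives Lebesgue measurable outer functions and an identity valid at every point. Run backwards, it restricts the \emph{classical} KART: a stable rule for choosing outer functions of continuous targets would transfer to a Borel rule for discontinuous ones, so no such rule exists. Neither the measurability of the outer function nor its dependence on the target is studied in \cite{Dz}.

Section~\ref{s:defs} contains the definitions and statements, Section~\ref{s:proof} the proofs, and Section~\ref{s:concl} some remaining questions.

\section{Background and the main results}\label{s:defs}

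Throughout, $I:=[0,1]$ and $n>1$ is an integer. The symbol $\norm{\cdot}$ stands for the supremum norm of a function and for the total variation of a measure. We use KART in the following form; see \cite{Hedberg,LGM}.

\begin{theorem}[Kolmogorov, Arnold; 1956--57]\label{t:kart}
Let $\lambda_1,\ldots,\lambda_n\in\R$ be rationally independent.\\
There is an ``inner'' continuous tuple $\phi\colon I\to I^{2n+1}$ such that\\
every continuous ``target'' $f\colon I^n\to\R$ has a continuous ``outer'' function $g\colon\R\to\R$ with
\begin{equation}\label{eq:kart}
f(x)=\sum_{i=1}^{2n+1}g\Bigl(\sum_{j=1}^n\lambda_j\phi_i(x_j)\Bigr)\quad\text{for all}\quad x\in I^n.
\end{equation}
\end{theorem}

Fix the numbers $\lambda_j$, and call such $\phi$ a \emph{Kolmogorov tuple}. The \emph{discontinuous KART} \cite{II,Dz} says that for a Kolmogorov tuple, \eqref{eq:kart} has a solution $g$ for every $f\colon I^n\to\R$.

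Our negative results concern the much wider class of sums
\begin{equation}\label{eq:sum}
f(x)=\sum_{i=1}^m g_i(\Phi_i(x))\quad\text{for all}\quad x\in I^n,
\end{equation}
with any $m$ and any continuous $\Phi_i\colon I^n\to\R$. A function is \emph{Baire measurable} if the preimage of every open set differs from an open set by a meagre set. All Borel functions are Baire measurable.

Let $\Ccal$ be the Cantor set of numbers $\sum_{l\geq1}2\varepsilon_l3^{-l}$ with \emph{digits} $\varepsilon_l\in\{0,1\}$. Split the positions $l$ into the infinite sets $\Lambda_j:=\{2^{j-1}q: q\text{ odd},\ q>0\}$, $j\geq1$. Let $\Ccal_j\subset\Ccal$ consist of the points whose digits vanish at all positions in $\Lambda_j$. Put
\[
u:=\sum_{j=1}^\infty3^{-j}\one_{\Ccal_j}\colon I\to\R,\qquad f_*(x):=u(x_1)\,x_2.
\]
The sets $\Ccal_j$ are closed, so $f_*$ is bounded and upper semicontinuous. It is also Riemann integrable, as it vanishes outside a closed null set. The following is our main result.

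\begin{theorem}\label{t:borel}
For any integer $m\geq1$,\\
any continuous ``inner'' functions $\Phi_1,\ldots,\Phi_m\colon I^n\to\R$,\\
and any Baire measurable ``outer'' functions $g_1,\ldots,g_m\colon\R\to\R$,\\
the identity \eqref{eq:sum} fails for $f=f_*$.
\end{theorem}

The continuity of the inner functions matters, since with a Borel injection $I^n\to\R$ one term would do. Below, ZF is Zermelo--Fraenkel set theory, and DC is the axiom of dependent choice, which suffices for Theorem~\ref{t:kart}.

\begin{corollary}\label{c:choice}
If $\mathrm{ZF}$ is consistent, then the discontinuous KART is not provable in $\mathrm{ZF}+\mathrm{DC}$, even for the single bounded target $f_*$.
\end{corollary}

When the inner functions are fixed in advance, as in KART, one jump already causes a failure. Borel outer functions then approximate no better than the constant $1/2$.

\begin{theorem}\label{t:step}
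For any continuous $\Phi_1,\ldots,\Phi_m\colon I^n\to\R$,\\
there is a closed half-space $H\subset\R^n$ such that\\
for any Baire measurable $g_1,\ldots,g_m\colon\R\to\R$ and any continuous $\Theta\colon\R^m\to\R$,
\[
\sup_{x\in I^n}\abs{\one_H(x)-\Theta\bigl(g_1(\Phi_1(x)),\ldots,g_m(\Phi_m(x))\bigr)}\geq\frac12 .
\]
If $\Phi_i(x)=\sum_j\phi_{i,j}(x_j)$ and no $\phi_{i,j}$ is constant on an interval, one can take $H=\{x_1\geq1/2\}$.
\end{theorem}

With measure in place of category, the answer is the opposite.

\begin{theorem}\label{t:lebesgue}
\textup{(a)} For any dense $G_\delta$ set $N\subset\R$, there is a Kolmogorov tuple such that\\
for every $f\colon I^n\to\R$, equation \eqref{eq:kart} has a solution $g$ vanishing outside $N$.\\
If $f$ is bounded, one can also have $\norm g\leq\norm f$.

\textup{(b)} For every Kolmogorov tuple and every bounded Borel $f\colon I^n\to\R$,\\
equation \eqref{eq:kart} has a bounded Lebesgue measurable solution $g$.
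\end{theorem}

For example, let $N$ be the set of Liouville numbers. Then every target, measurable or not, is represented at every point by an outer function that is zero almost everywhere.

Now we return to continuous targets. For continuous $\Phi_1,\ldots,\Phi_m\colon I^n\to\R$, put
\[
K:=\bigcup_{i=1}^m\Phi_i(I^n),\qquad Tg:=\sum_{i=1}^m g\circ\Phi_i .
\]
Different outer functions are covered too, because shifting the $\Phi_i$ makes their ranges disjoint. If $T\colon C(K)\to C(I^n)$ is onto, it has a continuous right inverse by the Bartle--Graves theorem \cite{BartleGraves}. The next theorem shows that such an inverse, even an approximate one, has no modulus of continuity on the set $\Bcal$ of $C^\infty$ functions $I^n\to[0,1]$.

\begin{theorem}\label{t:unstable}
Let $\Phi_1,\ldots,\Phi_m\colon I^n\to\R$ be continuous, and let $0\leq\eta<1/2$.\\
Let $S$ assign to each $f\in\Bcal$ a bounded Borel function $S(f)$ on $K$ with $\norm{TS(f)-f}\leq\eta$.\\
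Then for every $\delta>0$,
\[
\sup\bigl\{\norm{S(f)-S(f')}: f,f'\in\Bcal,\ \norm{f-f'}\leq\delta\bigr\}\geq\frac{1-2\eta}{m}.
\]
\end{theorem}

In particular, no bounded linear operator produces the outer function in Theorem~\ref{t:kart}. For linear rules more is true: as Hilbert expected, they cannot lower the number of variables at all.

\begin{theorem}\label{t:linear}
Let $\Phi_1,\ldots,\Phi_m\colon I^n\to\R^{n-1}$ be continuous, and let $p_1,\ldots,p_m\colon I^n\to\R$ be arbitrary.\\
There are no bounded linear operators $R_i\colon C(I^n)\to C(\Phi_i(I^n))$ such that
\[
f=\sum_{i=1}^m p_i\cdot\bigl((R_if)\circ\Phi_i\bigr)\quad\text{for all}\quad f\in C(I^n).
\]
\end{theorem}

\begin{remark}[Relevance to NNs and KANs]
In Theorem~\ref{t:step}, the maps $\Phi_i$ and $\Theta$ may be continuous networks of any size. So fixed continuous features followed by one layer of Borel activations cannot reproduce all linear classifiers, whatever continuous layers come next. Theorem~\ref{t:unstable} applies to every deterministic method of fitting the outer layer over a fixed inner one: some arbitrarily close smooth targets receive outer functions a definite distance apart. Both statements concern the uniform norm and do not obstruct approximation in the mean.
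\end{remark}

\section{Proofs of the main results}\label{s:proof}

Theorems~\ref{t:borel} and~\ref{t:step} are proved by Baire category. The function $u$ is a variant of Pawlikowski's counterexample to Luzin's question on countable decompositions into continuous functions \cite{CMPS}; Lemma~\ref{l:luzin} is thus essentially known, and we prove it for completeness. The other three theorems use the transfer of \cite{Sternfeld,II,Dz} or variants of it. The inner functions in Theorem~\ref{t:lebesgue}(a) come from the method of Hedberg and Kahane \cite{Hedberg,Kahane}, and the convex combinations in (b) are borrowed from the theory of medial limits \cite{Meyer}. In Theorem~\ref{t:unstable}, the missing adjoint of a non-linear map is replaced by iterated limits along interlacing tuples, a device of Kalton \cite{Kalton}.

We use the standard fact \cite[Theorem~8.38]{Kechris} that for Baire measurable $g_1,\ldots,g_m\colon\R\to\R$,
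\begin{equation}\label{eq:G}
\text{there is a comeagre set $G\subset\R$ such that all the restrictions $g_i|_G$ are continuous.}
\end{equation}
Call a function \emph{nowhere constant} if it is constant on no non-empty open subset of its domain.

\begin{lemma}\label{l:preimage}
Let $W$ be an open subset of a Euclidean space, and let $\Phi\colon W\to\R$ be continuous and nowhere constant. Then the preimage of a meagre set is meagre in $W$.
\end{lemma}

\begin{proof}
Let $M\subset\R$ be closed and nowhere dense. If the relatively closed set $\Phi^{-1}(M)$ contained a ball, the image of this ball would be a connected subset of $M$, that is, a point. Hence $\Phi^{-1}(M)$ is nowhere dense.
\end{proof}

\begin{lemma}\label{l:luzin}
The segment $I$ is not a union of sets $D_1,D_2,\ldots$ such that every $u|_{D_k}$ is continuous.
\end{lemma}

\begin{proof}
A \emph{box} is a subset of $\Ccal$ obtained by prescribing the digits on a set of positions that meets only finitely many $\Lambda_j$. Boxes are non-empty and compact. It suffices to show that if $u|_D$ is continuous, then every box $B$ contains a box disjoint from $D$. Indeed, a nested sequence of boxes then yields a point outside all the $D_k$.

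Choose $j$ such that $B$ prescribes no digit in $\Lambda_j$. If the box $B\cap\Ccal_j$ misses $D$, we are done. Otherwise take $t\in B\cap\Ccal_j\cap D$. For $t'\notin\Ccal_j$, let $q\leq j$ be the first index with $\one_{\Ccal_q}(t)\neq\one_{\Ccal_q}(t')$. Then
\[
\abs{u(t)-u(t')}\geq3^{-q}-\sum_{l>q}3^{-l}\geq\tfrac12\,3^{-j}.
\]
By the continuity of $u|_D$, there is $L$ such that every point of $D\cap\Ccal$ sharing its first $L$ digits with $t$ lies in $\Ccal_j$. Add to the prescriptions of $B$ these $L$ digits, and the digit $1$ at some position in $\Lambda_j$ beyond $L$. The resulting box misses $D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:borel}]
Fixing $x_3,\ldots,x_n$, we may assume that $n=2$. Suppose that
\[
u(t)\,s=\sum_{i=1}^m g_i(\Phi_i(t,s))\quad\text{for all}\quad t,s\in I,
\]
and take $G$ from \eqref{eq:G}. For a non-empty open interval $J\subset I$ with rational ends and for $A\subset\{1,\ldots,m\}$, let $D(J,A)$ be the set of $t\in I$ such that $\Phi_i(t,\cdot)|_J$ is constant for $i\in A$ and nowhere constant for $i\notin A$. These countably many sets cover $I$: given $t$, choose $J$ on which the largest possible number of the functions $\Phi_i(t,\cdot)$ are constant. We obtain a contradiction with Lemma~\ref{l:luzin} by showing that the restriction of $u$ to each $D(J,A)$ is continuous.

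Let $t_0,t_1,t_2,\ldots\in D(J,A)$ and $t_k\to t_0$. By Lemma~\ref{l:preimage}, the set $\{s\in J:\Phi_i(t_k,s)\notin G\}$ is meagre for every $k\geq0$ and $i\notin A$. Choose distinct $s,s'\in J$ outside all these sets. Subtracting the identities at $(t_k,s)$ and $(t_k,s')$ cancels the terms with $i\in A$, so
\[
u(t_k)(s-s')=\sum_{i\notin A}\Bigl(g_i(\Phi_i(t_k,s))-g_i(\Phi_i(t_k,s'))\Bigr)\quad\text{for all}\quad k\geq0.
\]
All the arguments of the $g_i$ here lie in $G$. Hence, as $k\to\infty$, the right-hand side tends to its value at $k=0$. Thus $u(t_k)\to u(t_0)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:choice}]
Shelah \cite{Shelah} proved that if ZF is consistent, then so is $\mathrm{ZF}+\mathrm{DC}$ together with the statement that all sets of reals have the Baire property. In that theory every function $\R\to\R$ is Baire measurable. The proofs of \eqref{eq:G} and Theorem~\ref{t:borel} use no choice beyond DC, so there $f_*$ has no representation \eqref{eq:sum} with continuous $\Phi_i$.
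\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:step}]
Put $\Omega:=(0,1)^n$. Let $U_i\subset\Omega$ be the open set of points near which $\Phi_i$ is constant, and put
\[
V_i:=\Omega\setminus\overline{U_i},\qquad \Gamma_i:=\Omega\setminus(U_i\cup V_i).
\]
Then $\Phi_i|_{V_i}$ is nowhere constant, and $\Gamma_i$ is closed and nowhere dense in $\Omega$.

\underline{First, we choose the half-space.}
We claim that there is a hyperplane $P$ meeting $\Omega$ such that for every $i$ and every rational open ball $B\subset\Omega$ meeting $P$,
\begin{itemize}
\item[(i)] $P\cap B\not\subset\Gamma_i$;
\item[(ii)] if $B\subset V_i$, then $\Phi_i$ is not constant on $P\cap B$.
\end{itemize}
Fix $i$, $B$ and one of the two conditions. The hyperplanes meeting $B$ form an open subset of the manifold of all hyperplanes. Those violating the condition form a relatively closed subset of it, since for $P_k\to P$ every point of $P\cap B$ is a limit of points of $P_k\cap B$.

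This subset has empty interior. Indeed, suppose that it contains all hyperplanes close to $P$. As $n>1$, there are distinct $p,q\in P\cap B$. Every point close to $q$ lies on a hyperplane through $p$ close to $P$. So either $\Gamma_i$ contains a neighbourhood of $q$, or $q\in V_i$ and $\Phi_i$ equals $\Phi_i(p)$ near $q$. Both are impossible.

The claim now follows from the Baire category theorem. Let $H$ be a closed half-space bounded by $P$. In the special case from the statement, $V_i=\Omega$, and varying $x_2$ shows that $P=\{x_1=1/2\}$ satisfies (i) and (ii).

\underline{Second, we find a point of continuity on its boundary.}
Take $G$ from \eqref{eq:G}, and put
\[
E:=\bigcap_{i=1}^m\Bigl(U_i\cup\bigl(V_i\cap\Phi_i^{-1}(G)\bigr)\Bigr).
\]
By Lemma~\ref{l:preimage}, $E$ is comeagre in $\Omega$. By (i), the set $\Gamma_i\cap P$ is nowhere dense in $P\cap\Omega$. By (ii), Lemma~\ref{l:preimage} applies to $\Phi_i|_{P\cap V_i}$. Hence $E\cap P$ is comeagre in $P\cap\Omega$, and we may take $p\in E\cap P$.

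The restriction of $g_i\circ\Phi_i$ to $E$ is continuous: it is locally constant on the relatively open part $E\cap U_i$, and $\Phi_i$ maps the remaining relatively open part $E\cap V_i$ into $G$. So the restriction of $w:=\Theta(g_1\circ\Phi_1,\ldots,g_m\circ\Phi_m)$ to $E$ is continuous. The point $p$ is a limit of points of $E$ from either side of $P$. Therefore
\[
\norm{\one_H-w}\geq\max\{\abs{w(p)},\abs{1-w(p)}\}\geq\tfrac12.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lebesgue}]
Here $m=2n+1$ and $\Phi_i(x)=\sum_j\lambda_j\phi_i(x_j)$.

\underline{Part (a): the inner tuple.}
Write $N=\bigcap_kO_k$ with open dense sets $O_1\supset O_2\supset\cdots$. For a positive integer $M$, called the \emph{scale}, the \emph{segments of rank $i$} are the components of
\[
I\setminus\bigcup_{s\equiv i\ (\mathrm{mod}\ m)}\Bigl(\frac sM,\frac{s+1}M\Bigr).
\]
A \emph{block of rank $i$} is a product of $n$ such segments. Blocks are compact and have sides at most $2n/M$. A number from $I$ is left uncovered by at most one rank, so each $x\in I^n$ lies in blocks of at least $n+1$ ranks.

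Let $W_k$ be the set of $\phi\in C(I,I^m)$ with the following property: for some scale $M\geq k$, the sets $\Phi_i(Q)$, over all ranks $i$ and all blocks $Q$ of rank $i$, are pairwise disjoint and lie in $O_k$. By compactness, $W_k$ is open.

It is also dense. For large $M$, a given tuple is close to a piecewise linear one whose $i$-th component equals a constant $a_{i,J}\in(0,1)$ on each segment $J$ of rank $i$. On the block $J_1\times\cdots\times J_n$ of rank $i$, the function $\Phi_i$ then equals $\sum_j\lambda_ja_{i,J_j}$. By rational independence, these linear forms in the variables $a_{i,J}$ are non-zero and pairwise distinct. So an arbitrarily small change of the variables makes their values distinct elements of $O_k$.

Take $\phi\in\bigcap_kW_k$, with the corresponding scales $M_k\geq k$. It is a Kolmogorov tuple for the usual reason. Given a continuous $f\neq0$, choose $k$ such that $f$ varies by at most $\norm f/(2n+2)$ on the blocks of scale $M_k$, and pick $x_Q\in Q$. Take a continuous $g$ with $\norm g\leq\norm f/(n+1)$ that equals $f(x_Q)/(n+1)$ on each $\Phi_i(Q)$. Then $\norm{f-Tg}\leq\frac{2n+1}{2n+2}\norm f$. Repeating this for the remainders gives a uniformly convergent series whose sum solves \eqref{eq:kart}.

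\underline{Part (a): the transfer.}
For a finitely supported measure $\mu=\sum_{x\in X}c_x\delta_x$ on $I^n$, let
\[
Z\mu:=\sum_{x\in X}\ \sum_{i\colon\Phi_i(x)\in N}c_x\delta_{\Phi_i(x)}
\]
be the part of $T^*\mu$ lying on $N$. We show that this part alone is bounded from below. Take $k$ so large that no block of scale $M_k$ contains two points of $X$, and that each of the finitely many numbers $\Phi_i(x)$, $x\in X$, that lies in $O_k$ also lies in $N$. Call a pair $(x,i)$ \emph{good} if $x$ is in a block of rank $i$ and scale $M_k$. The numbers $\Phi_i(x)$ for good pairs with $x\in X$ are distinct elements of $N$. Hence
\[
\norm{Z\mu}\geq\sum_{(x,i)\text{ good}}\abs{c_x}-\sum_{(x,i)\text{ not good}}\abs{c_x}\geq(n+1)\norm\mu-n\norm\mu=\norm\mu .
\]
In particular, $Z$ is injective. So for any $f\colon I^n\to\R$, the formula $F(Z\mu):=\sum_xc_xf(x)$ defines a linear functional on the range of $Z$. Extend $F$ linearly to all finitely supported measures on $N$. If $f$ is bounded, then $F$ has norm at most $\norm f$ on the range of $Z$, and we choose a Hahn--Banach extension. Put $g(y):=F(\delta_y)$ for $y\in N$, and $g(y):=0$ otherwise. Then $Tg(x)=F(Z\delta_x)=f(x)$.

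\underline{Part (b).}
By the open mapping theorem, there is $c$ such that the class
\[
\mathcal F:=\{Tg: g\colon K\to[-c,c]\text{ is Lebesgue measurable}\}
\]
contains all continuous functions $I^n\to[-1,1]$. It suffices to show that $\mathcal F$ is closed under pointwise limits of sequences, for then it contains all Borel functions $I^n\to[-1,1]$.

Let $Tg_k\to f$ pointwise, with $g_k$ as in the definition of $\mathcal F$. By weak compactness in $L_2(K)$ and Mazur's lemma, there are convex combinations $g_k'$ of $g_k,g_{k+1},\ldots$ that converge almost everywhere. Still $Tg_k'\to f$ pointwise. Let $g$ be a cluster point of $(g_k')$ in the compact space $[-c,c]^K$. It coincides with $\lim g_k'$ wherever this limit exists, so it is Lebesgue measurable. For each $x$, the number $Tg(x)$ is a cluster point of $(Tg_k'(x))$, and so equals $f(x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:unstable}]
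Denote the supremum by $\omega$; we may assume that it is finite. Fix an integer $r\geq1/\delta$. The chain $0,f/r,2f/r,\ldots,f$ shows that $\norm{S(f)}\leq\norm{S(0)}+r\omega$ for all $f\in\Bcal$.

Take $H=\{\ell\geq0\}$ from Theorem~\ref{t:step}, where $\ell$ is affine. Let $\chi$ be a smooth non-decreasing function equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. The functions $f_k:=\chi(k\ell)\in\Bcal$ decrease pointwise to $\one_H$. For a tuple $\bk=(k_1<\cdots<k_r)$ of positive integers, put
\[
f_{\bk}:=\frac{f_{k_1}+\cdots+f_{k_r}}r\in\Bcal,\qquad g_{\bk}:=S(f_{\bk}).
\]
Define bounded Borel functions $g^-\leq g^+$ on $K$ by the pointwise iterated limits
\[
g^-:=\liminf_{k_1\to\infty}\cdots\liminf_{k_r\to\infty}g_{\bk},\qquad
g^+:=\limsup_{k_1\to\infty}\cdots\limsup_{k_r\to\infty}g_{\bk}.
\]
The iterated limit of $f_{\bk}$ is $\one_H$, and $\norm{Tg_{\bk}-f_{\bk}}\leq\eta$. Since $\liminf$ is superadditive and $\limsup$ is subadditive,
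\begin{equation}\label{eq:sandwich}
Tg^-\leq\one_H+\eta,\qquad Tg^+\geq\one_H-\eta .
\end{equation}

Suppose that $k_1<l_1<k_2<l_2<\cdots<k_r<l_r$. By monotonicity,
\[
0\leq f_{\bk}-f_{\bl}=\frac1r\sum_{j=1}^r(f_{k_j}-f_{l_j})\leq\frac{f_{k_1}-f_{l_r}}r\leq\delta .
\]
Hence $g_{\bk}\leq g_{\bl}+\omega$. In this inequality, take $\liminf$ in $l_r$, then $\limsup$ in $k_r$, then $\liminf$ in $l_{r-1}$, and so on down to $k_1$. At every step the variable is the largest remaining one and occurs on one side only. We obtain $g^+\leq g^-+\omega$.

So the Borel function $g:=(g^++g^-)/2$ satisfies $g^+-\omega/2\leq g\leq g^-+\omega/2$. By \eqref{eq:sandwich},
\[
\norm{Tg-\one_H}\leq\eta+\frac{m\omega}2 .
\]
Extend $g$ by zero to $\R$. By Theorem~\ref{t:step}, the left-hand side is at least $1/2$. Thus $\omega\geq(1-2\eta)/m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:linear}]
Suppose that the operators exist, and apply their adjoints to Dirac measures:
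\[
\mu_{i,x}:=R_i^*\delta_{\Phi_i(x)}\in C(I^n)^*,\qquad\text{so that}\qquad\sum_{i=1}^mp_i(x)\,\mu_{i,x}=\delta_x .
\]
Each map $x\mapsto\mu_{i,x}$ is bounded and weak$^*$ continuous. Hence $b_i(x):=\norm{\mu_{i,x}}$ is lower semicontinuous, and
\[
a_i(x):=\mu_{i,x}(\{x\})=\lim_{k\to\infty}\int\max\{0,1-k\abs{x-y}\}\,d\mu_{i,x}(y)
\]
is a pointwise limit of continuous functions. Functions of either kind are continuous at each point of a comeagre set \cite[Theorem~24.14]{Kechris}. Let $z$ be a point of continuity of all the $a_i$ and $b_i$. Since $\sum_ip_i(z)a_i(z)=1$, we can fix $i$ with $a:=a_i(z)\neq0$.

By the invariance of domain, $\Phi_i$ is injective on no neighbourhood of $z$. Choose $x_k\neq x_k'$, both tending to $z$, with $\Phi_i(x_k)=\Phi_i(x_k')$. Then $\mu_{i,x_k}=\mu_{i,x_k'}$, so
\[
\rho_k:=\mu_{i,x_k}-a_i(x_k)\delta_{x_k}-a_i(x_k')\delta_{x_k'}
\]
is this measure with two of its atoms deleted. Therefore $\norm{\rho_k}\to b_i(z)-2\abs a$. On the other hand, $\rho_k$ converges weak$^*$ to $\mu_{i,z}-2a\delta_z$. This is $\mu_{i,z}$ with the sign of one atom reversed, so its norm is $b_i(z)$. We have a contradiction with the weak$^*$ lower semicontinuity of the norm.
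\end{proof}

\begin{remark}\label{r:ultra}
The word ``Borel'' cannot be dropped from Theorem~\ref{t:unstable}. Take the tuple from the proof of Theorem~\ref{t:lebesgue}(a) and a free ultrafilter on $\N$. Call $(x,i)$ \emph{persistent} if the set of $k$ for which it is good at scale $M_k$ belongs to the ultrafilter. Every $x$ is in at least $n+1$ persistent pairs. Two distinct persistent pairs are simultaneously good at arbitrarily large scales, so they give distinct numbers $\Phi_i(x)$. For bounded $f$, put $(Lf)(\Phi_i(x)):=f(x)/(n+1)$ for persistent pairs, and $Lf:=0$ elsewhere. Then $\norm{f-TLf}\leq\frac n{n+1}\norm f$. Hence $L\sum_{k\geq0}(\mathrm{id}-TL)^k$ is a linear right inverse of $T$, of norm at most $1$, on the space of all bounded functions.
\end{remark}

\section{Conclusion and further research}\label{s:concl}

The non-constructive step in the discontinuous KART cannot be removed. Outer functions can be made Lebesgue measurable, yet already for a semicontinuous target they cannot all be Baire measurable. The same obstruction is visible in the classical theorem, where the outer function can depend on the target continuously but never uniformly continuously. We leave the following questions.

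\begin{itemize}
\item \textbf{The Exact Amount of Choice}: For bounded targets, DC is not enough by Corollary~\ref{c:choice}, while adding a free ultrafilter on $\N$ is enough for the tuple of Remark~\ref{r:ultra}. Is the existence of a tuple serving all bounded targets equivalent to a familiar choice principle?

\item \textbf{Universal Measurability}: The proof of Theorem~\ref{t:lebesgue}(b) works for any one finite Borel measure on $K$. Can one prove in ZFC that a single outer function is measurable for all of them? By Theorem~\ref{t:borel}, this would give a universally measurable set without the Baire property.

\item \textbf{Representable Targets}: The indicator of a closed set is a Borel function of the distance to that set, whereas $f_*$ has no Borel representation. Which Borel functions have the form \eqref{eq:sum} with continuous $\Phi_i$ and Borel $g_i$?
\end{itemize}

\begin{thebibliography}{99}

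\bibitem{Morris} S.\,A. Morris, Hilbert 13: Are there any genuine continuous multivariate real-valued functions?, \emph{Bull. Amer. Math. Soc.} 58 (2021), 107--118.

\bibitem{Arnold} V.\,I. Arnold, On functions of three variables, \emph{Dokl. Akad. Nauk SSSR} 114 (1957), 679--681.

\bibitem{Kolmogorov} A.\,N. Kolmogorov, On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition, \emph{Dokl. Akad. Nauk SSSR} 114 (1957), 953--956.

\bibitem{HN} R. Hecht-Nielsen, Kolmogorov's mapping neural network existence theorem, \emph{Proc. IEEE Int. Conf. on Neural Networks}, vol.~3, 1987, 11--14.

\bibitem{GP} F. Girosi and T. Poggio, Representation properties of networks: Kolmogorov's theorem is irrelevant, \emph{Neural Comput.} 1 (1989), 465--469.

\bibitem{Kurkova} V. K\r{u}rkov\'a, Kolmogorov's theorem is relevant, \emph{Neural Comput.} 3 (1991), 617--622.

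\bibitem{KAN} Z. Liu et al., KAN: Kolmogorov--Arnold Networks, \emph{Int. Conf. on Learning Representations}, 2025.

\bibitem{BG} J. Braun and M. Griebel, On a constructive proof of Kolmogorov's superposition theorem, \emph{Constr. Approx.} 30 (2009), 653--675.

\bibitem{Brattka} V. Brattka, From Hilbert's 13th problem to the theory of neural networks: constructive aspects of Kolmogorov's superposition theorem, in \emph{Kolmogorov's Heritage in Mathematics}, Springer, 2007, 253--280.

\bibitem{Sternfeld} Y. Sternfeld, Uniformly separating families of functions, \emph{Israel J. Math.} 29 (1978), 61--91.

\bibitem{Ism08} V.\,E. Ismailov, On the representation by linear superpositions, \emph{J. Approx. Theory} 151 (2008), 113--125.

\bibitem{Ism23} V.\,E. Ismailov, A three layer neural network can represent any multivariate function, \emph{J. Math. Anal. Appl.} 523 (2023), 127096. arXiv:2012.03016.

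\bibitem{II} A. Ismayilova and V.\,E. Ismailov, On the Kolmogorov neural networks, \emph{Neural Networks} 176 (2024), 106333. arXiv:2311.00049.

\bibitem{Dz} S.\,V. Dzhenzher, Kolmogorov--Arnold stability for discontinuous functions, 2026. arXiv:2609.07240.

\bibitem{DF} S.\,V. Dzhenzher and M.\,H. Freedman, Kolmogorov--Arnold stability, \emph{Adv. Theor. Math. Phys.} 29 (2025), 2285--2303.

\bibitem{DzRandom} S.\,V. Dzhenzher, Kolmogorov--Arnold stability under random translations, 2026. arXiv:2612.34238.

\bibitem{Hedberg} T. Hedberg, The Kolmogorov superposition theorem, Appendix II to H.\,S. Shapiro, \emph{Topics in Approximation Theory}, Lecture Notes in Math. 187, Springer, 1971, 267--275.

\bibitem{LGM} G.\,G. Lorentz, M. von Golitschek and Y. Makovoz, \emph{Constructive Approximation: Advanced Problems}, Springer, 1996.

\bibitem{BartleGraves} R.\,G. Bartle and L.\,M. Graves, Mappings between function spaces, \emph{Trans. Amer. Math. Soc.} 72 (1952), 400--413.

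\bibitem{CMPS} J. Cicho\'n, M. Morayne, J. Pawlikowski and S. Solecki, Decomposing Baire functions, \emph{J. Symbolic Logic} 56 (1991), 1273--1283.

\bibitem{Kahane} J.-P. Kahane, Sur le th\'eor\`eme de superposition de Kolmogorov, \emph{J. Approx. Theory} 13 (1975), 229--234.

\bibitem{Meyer} P.-A. Meyer, Limites m\'ediales, d'apr\`es Mokobodzki, \emph{S\'eminaire de Probabilit\'es VII}, Lecture Notes in Math. 321, Springer, 1973, 198--204.

\bibitem{Kalton} N.\,J. Kalton, Coarse and uniform embeddings into reflexive spaces, \emph{Q. J. Math.} 58 (2007), 393--414.

\bibitem{Kechris} A.\,S. Kechris, \emph{Classical Descriptive Set Theory}, Springer, 1995.

\bibitem{Shelah} S. Shelah, Can you take Solovay's inaccessible away?, \emph{Israel J. Math.} 48 (1984), 1--47.

\end{thebibliography}

\end{document}
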